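# Sharp Quasi-Polynomial Limits on Observed Information in Log-Linear POMDPs with Bounded Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zolnouri and Cayci (2026) learn rewards from preferences in a log-linear POMDP by first estimating its $d$ dynamics parameters with gradient EM. Their end-to-end guarantee depends on $\nu_{\rm obs}$, the smallest fraction of the complete-data Fisher information that the observations retain. We determine how large this constant can be. Fix the number $q$ of action–observation pairs and a bound on the logits. Then
$$\nu_{\rm obs}\le d^{-(1/4-o(1))\log_q d}$$
for every state space, feature map, true parameter, action sequence and horizon. The obstruction is not specific to EM. With bounded features, every fixed-radius ball of such parameters contains two antipodal points that take $d^{(1/4-o(1))\log_q d}$ samples to distinguish, even with adaptive actions and actively chosen comparisons of bounded horizon and reward. Conversely, we construct strongly mixing families that attain both bounds, so the constant $1/4$ is exact.

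## 1 Introduction

Under partial observability, preference-based reward learning computes trajectory features from beliefs, and beliefs require a model. Zolnouri and Cayci (2026), henceforth ZC, analyze the resulting pipeline for log-linear POMDPs. They estimate the dynamics by covariance-preconditioned gradient EM, filter with the estimate, and fit a Bradley–Terry model to the resulting features.

Two constants control their analysis. A Dobrushin constant $\alpha<1$ stabilizes the filter, and an observed-information constant $\nu_{\rm obs}>0$ makes EM contract. ZC point out that their Dobrushin certificate does not deteriorate with the number of states when the feature and parameter norms stay bounded. They do not estimate $\nu_{\rm obs}$. It is natural to hope that well-chosen features make it inverse polynomial in the dimension, so that the whole pipeline scales polynomially.

We show that, for fixed action and observation alphabets, this fails for every choice of features. Bounded logits make the one-step operators of the model uniformly Hilbert–Schmidt. Such an operator can carry $q^i$ independent signals only by attenuating some of them by about $q^{-i/2}$. Separating $d=q^n$ parameters requires a window of about $n$ steps, and the best arrangement places half of it on each side of the transition in question. The surviving amplitude is about
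$$\Big(\prod_{i\le n/2}q^{-i/2}\Big)^2\approx q^{-n^2/8},$$
and the information is its square. We prove that this heuristic gives the exact leading exponent.

**Contributions.**

- **A bound at every instance.** For fixed $q$ and bounded logits, the $j$-th largest eigenvalue of the relative observed information is at most $j^{-\frac14\log_q j+O(\log\log j)}$, uniformly in the number of states and the horizon (Theorem 4.1). This limits the EM contraction factor of ZC at every such model.
- **A finite-sample lower bound for all learners.** A systolic inequality turns this infinitesimal bound into two antipodal parameters whose predictions and belief rewards nearly agree after every history (Theorem 5.1). With at least two actions, appending one hidden bit transfers the lower bound to the sign of a scalar reward (Corollary 5.3).
- **A matching construction.** For all alphabets with at least two observations, we give a family with polynomially many states and arbitrarily small $\alpha$ that attains the exponent, both for $\nu_{\rm obs}$ and for sample complexity (Theorem 6.1).

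**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 state the limits, and Section 6 states their converse. Section 7 discusses scope. The appendices prove the theorems.

## 2 Related Work

The closest earlier result concerns hidden Markov models (HMMs) with many states and few outputs. Huang et al. (2016) show that generic such models are determined by windows of logarithmic length. Sharan et al. (2017) show that polynomially many samples nevertheless do not suffice for walks on regular graphs of polynomial degree with random emissions over a polylogarithmic alphabet. Their models have zero transition probabilities, so their theorem and ours are formally incomparable. Ours needs no randomness, applies to every parametric subfamily with bounded logits, and has a sharp exponent.

Other lower bounds use specially chosen hard instances. Mossel and Roch (2005) embed noisy parity in an HMM. Abraham et al. (2021) study two-state models close to independence. Zhang et al. (2026) construct POMDPs whose kernels need $\exp(\Omega(|\mathbb S|))$ observations to estimate to accuracy of order $1/|\mathbb S|$. These results show how bad a model can be. We ask how good the best family can be.

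The relation between missing information and the rate of EM is due to Dempster et al. (1977). Barnes et al. (2020) bound the trace of the Fisher information after one use of a channel with bounded likelihood ratios. Here the loss compounds over time. Deriving instability from compactness is a standard principle in inverse problems (Mandache, 2001; Koch et al., 2021).

Our finite-sample argument uses the optimal-design inequality of Kiefer and Wolfowitz (1960) and the systolic inequality of Gromov (1983), with the constant of Nabutovsky (2022). Our construction passes a hidden sign along the chain, as in the parity example, and uses Hadamard codewords, as in locally private estimation (Acharya et al., 2019).

## 3 Setup and Preliminaries

### 3.1 POMDP model and preferences

We use the model of ZC. The state, action and observation spaces $\mathbb S,\mathbb A,\hat{\mathbb S}$ are finite. Put $m=|\hat{\mathbb S}|\ge2$, $\mathcal C=\mathbb A\times\hat{\mathbb S}$ and $q=|\mathcal C|$. The initial law $\nu_0$ is known and arbitrary. The kernels are
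$$P_\theta(s'\mid s,a)\propto e^{\theta^\top\phi_p(s,a,s')},\qquad \Phi_w(y\mid s)\propto e^{w^\top\phi_\Phi(s,y)},$$
with features of Euclidean norm at most $B$. The parameter is $\Theta=(\theta,w)\in\mathbb R^d$, where $d=d_\theta+d_w$. If $\theta$ and $w$ are restricted to subspaces, we use orthonormal coordinates on them.

A history $Y_t=(a_0,y_1,\dots,a_{t-1},y_t)$ determines the belief $b_t^\Theta$, which is the posterior law of $s_t$. It also determines the predictive law $p_\Theta(y\mid Y_t,a)$ of the next observation.

A latent reward $r$ induces the belief reward $r_b(b,a)=\sum_s b(s)r(s,a)$. Comparing two histories of horizon $T$ produces an independent Bernoulli label. Its log-odds is the difference between the two values of $\sum_{t<T}r_b(b_t^{\Theta^\star},a_t)$, where $\Theta^\star$ is the true parameter.

**Assumption 3.1 (Bounded logits).** At the parameters under consideration, all logits $\theta^\top\phi_p$ and $w^\top\phi_\Phi$ lie in $[-\Lambda,\Lambda]$. We write $\lambda=2e^{4\Lambda}$.

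On the ball $\mathbb B_2(\Theta^\star,r_\Theta)$ used by ZC, this holds with $\Lambda=B(\|\Theta^\star\|_2+r_\Theta)$. Their stability condition is $\alpha=(1-\kappa_P)(4-3\kappa_\Phi)<1$. Here $\kappa_P$ and $\kappa_\Phi$ are the smallest overlaps between two rows of the respective kernel, over all actions and all parameters in the ball. Our impossibility results do not need this condition, and our construction satisfies it.

### 3.2 Observed information

**Definition 3.2 (Information spectrum).** Fix $\Theta^\star$ and actions $a_0,\dots,a_{K-1}$. For a direction $v\in\mathbb R^d$, let
$$g_k=\partial_v\log\big[P_\theta(s_{k+1}\mid s_k,a_k)\,\Phi_w(y_{k+1}\mid s_{k+1})\big],\qquad e_k(v)^2=\mathbb E\,g_k^2,$$
with derivatives and expectations at $\Theta^\star$. The complete-data and observed information matrices are given by
$$v^\top\Sigma_\star v=\sum_{k<K}e_k(v)^2,\qquad v^\top\mathcal I_{\rm obs}v=\mathbb E\big(\partial_v\log P_\Theta(Y_K)\big)^2 .$$
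They satisfy $\mathcal I_{\rm obs}\preceq\Sigma_\star$. When $\Sigma_\star\succ0$, let $\nu_1\ge\dots\ge\nu_d=\nu_{\rm obs}$ be the eigenvalues of $\Sigma_\star^{-1/2}\mathcal I_{\rm obs}\Sigma_\star^{-1/2}$.

The transition and emission parts of $g_k$ are centered and uncorrelated. Hence these definitions agree with those of ZC, and
$$e_k(v)\le B\|v\|_2. \tag{1}$$

For $j\ge q$, put
$$\ell_j=\log_q j,\qquad \mathcal E(j)=q^{-\ell_j^2/4}=j^{-\frac14\log_q j}.$$
Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## 4 The Spectrum of the Observed Information

**Theorem 4.1 (Decay at every instance).** Suppose Assumption 3.1 holds at $\Theta^\star$. For every horizon and action sequence with $\Sigma_\star\succ0$, and every $q\le j\le d$,
$$\nu_j\le(\lambda q\ell_j)^{C\ell_j}\,\mathcal E(j).$$

For fixed $q$ and $\Lambda$, the prefactor is $j^{O(\log\log j)}$. The bound on $\nu_{\rm obs}$ is superpolynomially small whenever $\Lambda+\log q=o(\log d)$.

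**Proof sketch.** A perturbation affects the observations only through its pairings with products of a forward vector and a backward vector. Each of these two families lies within about $q^{-i^2/4}$ of a subspace of dimension about $q^i$. Their products therefore lie within about $q^{-n^2/8}$ of a subspace of dimension about $q^n$. Perturbations orthogonal to that subspace are nearly invisible, and forgetting removes the dependence on the horizon. See Appendices A and B.

**Corollary 4.2 (Contraction of gradient EM).** Assume the conditions of Theorem 4.1 and $d\ge q$. Consider the population update of ZC,
$$\Theta\mapsto\Theta+\eta\,\Sigma_\star^{-1}\nabla_\Theta\,\mathbb E_{\Theta^\star}\log P_\Theta(Y_K),$$
with a step size $0<\eta<2$, as their contraction condition requires. Any contraction factor $\kappa_{\rm EM}$ that is valid near $\Theta^\star$ satisfies
$$1-\kappa_{\rm EM}\le2\nu_{\rm obs}\le(\lambda q\ell_d)^{C\ell_d}\mathcal E(d).$$

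*Proof.* The derivative of the update at its fixed point $\Theta^\star$ is $I-\eta\Sigma_\star^{-1}\mathcal I_{\rm obs}$. It has the eigenvalue $1-\eta\nu_{\rm obs}$. ∎

**Remark 4.3 (Tabular models).** If all transition probabilities are unknown, then $d\ge|\mathbb S|(|\mathbb S|-1)$. For fixed $q$ and $\Lambda$, every such model therefore has $\nu_{\rm obs}\le|\mathbb S|^{-(1-o(1))\log_q|\mathbb S|}$.

## 5 Indistinguishable Parameters and Reward Learning

A small Fisher eigenvalue does not by itself give two distant, indistinguishable parameters. The weak directions rotate as the parameter moves, so a straight step can become visible at second order. The next theorem finds a curved path that remains nearly invisible.

**Theorem 5.1 (Antipodal parameters).** Suppose Assumption 3.1 holds on the closed ball $\mathbb B_2(\bar\Theta,r_\Theta)$. Fix a reward with $|r|\le R$, where $R>0$, and a subspace $U\subseteq\mathbb R^d$ of dimension $j\ge\max\{q,3\}$. Put
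$$\Delta_j^2=B^2r_\Theta^2(\lambda q\ell_j)^{C\ell_j}\mathcal E(j).$$
There is $v\in U$ with $\|v\|_2=r_\Theta$ such that $\Theta_\pm=\bar\Theta\pm v$ satisfy
$$\Big|\log\frac{p_{\Theta_+}(y\mid Y_t,a)}{p_{\Theta_-}(y\mid Y_t,a)}\Big|\le\Delta_j,\qquad \big|r_b(b_t^{\Theta_+},a)-r_b(b_t^{\Theta_-},a)\big|\le R\Delta_j$$
for every $t\ge0$, every history $Y_t$, and all $a,y$.

**Proof sketch.** We put an antipodally symmetric metric on the sphere that dominates the derivatives of all these quantities. Most of its eigenvalues are tiny, so its volume is tiny. The systolic inequality gives a short noncontractible loop in projective space, and this loop lifts to a path between antipodes. See Appendix C.

In the corollaries, a *learner* may be randomized, choose actions adaptively, and reset the environment at will. It may also request comparisons between any histories of horizon $T$. We write $N_{\rm env}$ for its budget of environment steps and $N_{\rm HF}$ for its budget of labels. This includes the data of ZC, with the compared rollouts counted in $N_{\rm env}$.

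**Corollary 5.2 (Estimating the dynamics).** Assume the conditions of Theorem 5.1 with $U=\mathbb R^d$, and suppose
$$N_{\rm env}+N_{\rm HF}T^2R^2\le\frac1{25\Delta_d^2}.$$
Then every learner, even one that knows $r$, has $\|\widehat\Theta-\Theta^\star\|_2\ge r_\Theta$ with probability at least $0.45$ for some $\Theta^\star\in\{\Theta_+,\Theta_-\}$.

Returning the center $\bar\Theta$ already has error at most $r_\Theta$ on the ball. Below this budget, the data cannot reliably improve on that guarantee.

*Proof.* By Hoeffding's lemma, two laws whose log-ratio lies in $[-\Delta_d,\Delta_d]$ have KL divergence at most $\Delta_d^2/2$. The two log-odds of a label differ by at most $2TR\Delta_d$, so a label contributes at most $(2TR\Delta_d)^2/8$. By the chain rule, the transcripts have KL divergence at most $1/50$. Pinsker's inequality bounds their total variation distance by $0.1$. The two success events are disjoint, so one has probability at most $0.55$ under its own parameter. ∎

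**Corollary 5.3 (Estimating a scalar reward).** Suppose Assumption 3.1 holds on $\mathbb B_2(\bar\Theta,r_\Theta)$, $|\mathbb A|\ge2$, and $j:=d_\theta-1\ge\max\{q,3\}$. The family has a log-linear extension with twice as many states and the same parameters, observation laws and Dobrushin coefficients, carrying a reward $r=\mu^\star\phi_r$ with known $|\phi_r|\le1$, for which the following holds.

Every learner with $N_{\rm env}\le1/(25\Delta_j^2)$, however many labels it uses, misidentifies $\mu^\star$ with probability at least $0.45$ for some $\mu^\star\in\{-1,1\}$ and some $\Theta^\star$ in the ball.

*Proof.* Apply Theorem 5.1 to a $j$-dimensional space of transition directions orthogonal to $\bar\theta$, and put $\hat v=v/r_\Theta$. Append a coordinate $\upsilon\in\{\pm1\}$ to the state, initially uniform and independent. Use the transition features $\phi_p(s,a,s')+\upsilon'\hat v$, and leave the emission features unchanged.

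The softmax factorizes. Thus $\upsilon_1,\upsilon_2,\dots$ are i.i.d. with mean $\tanh\langle\hat v,\theta\rangle$ and are independent of the original process. Observation laws and row overlaps are unchanged.

Fix an action $a^\circ$ and set $\phi_r=\upsilon\,\mathbf 1\{a=a^\circ\}$. Under both $(\Theta_+,1)$ and $(\Theta_-,-1)$, the belief reward is $\tanh(r_\Theta)\mathbf 1\{a=a^\circ\}$ for $t\ge1$ and zero for $t=0$. The labels therefore have identical conditional laws. The proof of Corollary 5.2 now applies without the label term. ∎

The preference design in this example is not degenerate. Comparing "always $a^\circ$" with "never $a^\circ$" gives a feature difference of size $(T-1)\tanh r_\Theta$, independently of $d$.

## 6 A Family Attaining the Exponent

**Theorem 6.1 (Matching construction).** Fix $\mathbb A$ and $\hat{\mathbb S}$, an integer $d\ge\max\{q,3\}$, and $0<\beta\le1/10$. Put
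$$L=(q\ell_d/\beta)^{C\ell_d}\,\mathcal E(d)^{-1}.$$
There are a $d$-parameter log-linear family with $B=1$, uniform $\nu_0$ and $|\mathbb S|\le d^C$, an action sequence of length $K\le d^C$, and a center $\bar\Theta$ of norm $\sqrt2\beta$, with the following properties.

1. On $\mathbb B_2(\bar\Theta,\beta)$, Assumption 3.1 holds with $\Lambda=2\beta$, both Dobrushin coefficients are positive, and $\alpha\le8\beta$.
2. At every $\Theta^\star\in\mathbb B_2(\bar\Theta,\beta/2)$, we have $\Sigma_\star\succeq\mathcal I_{\rm obs}\succ0$ and $\nu_{\rm obs}\ge1/L$.
3. There is an estimator based on $M$ independent trajectories that, for every such $\Theta^\star$, has error at most $\epsilon$ with probability at least $1-\delta$ whenever $MK\ge L\epsilon^{-2}\log(2/\delta)$.

**Proof sketch.** Parameters are indexed by words in $\mathcal C^n$, with $n\approx\log_q d$. A hidden sign travels through $n$ layers. Odd layers guess the observed word, and even layers compare consecutive guesses using Hadamard characters. Only a prefix of the guess is checked before the middle layer, and only a suffix after it. All checks succeed with probability about $q^{-n^2/8}$. See Appendix D.

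**Remark 6.2 (The exact exponent).** Fix the alphabets and $\Lambda>0$. Let $\nu^{\max}(d)$ be the supremum of $\nu_{\rm obs}$ over all $d$-parameter models satisfying Assumption 3.1 and all action sequences. Theorems 4.1 and 6.1 give
$$\log\frac1{\nu^{\max}(d)}=\frac{\log^2d}{4\log q}+O(\log d\,\log\log d).$$
The formula is unchanged if we also require $\alpha<1$. Part 3 of Theorem 6.1 shows that the exponent in Corollary 5.2 is also optimal.

## 7 Conclusion

For fixed alphabets and bounded logits, the best possible observed-information constant of a $d$-parameter log-linear POMDP is $d^{-(1/4+o(1))\log_q d}$. With bounded features, the best possible sample complexity of estimation on a small fixed ball has the reciprocal order. In this regime, no choice of features, exploration policy or estimator makes the model-estimation stage of ZC polynomial in $d$.

These limits concern recovering parameters, which is the goal of ZC's EM and reward theorems. They do not rule out efficient prediction or control, since our indistinguishable models make almost the same predictions. They also leave room for polynomial guarantees when the alphabets grow polynomially in $d$ or the logits grow like $\log d$. We do not know whether the exponent in Remark 4.3 is sharp for fully tabular models.

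## A Nearly Invisible Directions

Fix a parameter satisfying Assumption 3.1 and a reward with $|r|\le1$. In this appendix, inner products and norms of functions on $\mathbb S$ and $\mathbb S^2$ refer to the uniform probability measure. For $c=(a,y)\in\mathcal C$, define
$$H_c(s,s')=m|\mathbb S|\,P_\theta(s'\mid s,a)\Phi_w(y\mid s'),\qquad (A_cf)(s)=\frac1{|\mathbb S|}\sum_{s'}H_c(s,s')f(s').$$
Then $\lambda^{-1}\le H_c\le\lambda$. So $A_c$ has Hilbert–Schmidt norm at most $\lambda$, and its $j$-th singular value is at most $\lambda/\sqrt j$. The same holds for the adjoint $A_c^*$.

We write a history as a word $c_0\cdots c_{t-1}$ with $c_k=(a_k,y_{k+1})$.

*Forward vectors.* Let $\pi_t=|\mathbb S|b_t$, which has mean one. Then
$$\pi_{t+1}=A_{c_t}^*\pi_t\big/\langle A_{c_t}^*\pi_t,1\rangle .$$
The numerator and denominator both take values in $[\lambda^{-1},\lambda]$. Let $\mathcal X$ be the set of all $\pi_t$ with $t\ge1$, over all histories. Call the vectors with $t=1$ its seeds.

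*Backward vectors.* Let $\mathcal F=\{1\}\cup\{r(\cdot,a):a\in\mathbb A\}$, which has at most $|\mathbb A|+1\le q$ elements. Let $\mathcal X'$ consist of all vectors
$$\xi^f_{c_1\cdots c_j}=\frac{A_{c_1}\cdots A_{c_j}f}{\langle1,A_{c_1}\cdots A_{c_j}1\rangle},\qquad f\in\mathcal F,\quad j\ge0.$$
Its seeds are the vectors with $j=0$. For $u\ge0$ we have $\lambda^{-1}\langle1,u\rangle\le A_cu\le\lambda\langle1,u\rangle$. Hence $|\xi^f|\le\xi^1\le\lambda^2$, and consecutive normalizers have ratio at most $\lambda$.

Both families thus have three properties:

- Every element has norm at most $\lambda^2$.
- There are at most $q$ seeds.
- Every other element is obtained from an element of the family by applying some $A_c^*$ (respectively $A_c$) and multiplying by a scalar in $(0,\lambda]$.

**Lemma A.1 (Widths).** There are subspaces $0=V_0\subseteq V_1\subseteq\cdots$ with $\dim V_i\le iq^i$ such that every element of $\mathcal X$ lies within distance
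$$\delta_i=\lambda^{2i+2}q^{-i(i-1)/4}$$
of $V_i$. The same holds for $\mathcal X'$, with subspaces $W_i$.

*Proof.* We treat $\mathcal X'$; the other case is identical with adjoints. Let $U_{c,i}$ be the span of the first $q^i-1$ left singular vectors of $A_c$, or of all of them if there are fewer. Starting from $W_0=0$, set
$$W_{i+1}=\operatorname{span}(\text{seeds})+\sum_cA_cW_i+\sum_cU_{c,i}.$$
These spaces are nested by induction. Also $\dim W_{i+1}\le q\dim W_i+q^{i+1}$, which gives the dimension bound.

The distance bound holds for $i=0$. Assume it holds for $i$. Seeds belong to $W_{i+1}$. Any other element has the form $\kappa A_c(x+e)$ with $0<\kappa\le\lambda$, $x\in W_i$ and $\|e\|\le\delta_i$. Its distance from $W_{i+1}$ is at most
$$\lambda\operatorname{dist}(A_ce,U_{c,i})\le\lambda^2q^{-i/2}\delta_i=\delta_{i+1}.\qquad∎$$

**Lemma A.2 (Products).** For $n\ge0$, let $Z_n=\sum_{i=1}^nV_i\otimes W_{n+1-i}$. Then $\dim Z_n\le n^3q^{n+1}$, and for all $\pi\in\mathcal X$ and $\xi\in\mathcal X'$,
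$$\operatorname{dist}(\pi\otimes\xi,Z_n)\le\sum_{i=0}^n\delta_i\delta_{n-i}\le\zeta_n:=(n+1)\lambda^{2n+4}q^{-n^2/8+n/4}.$$

*Proof.* The dimension bound follows from Lemma A.1. Let $\Pi_i$ be the orthogonal projection onto $V_i$, and write
$$\pi=\sum_{i=1}^n(\Pi_i-\Pi_{i-1})\pi+(I-\Pi_n)\pi .$$
The $i$-th summand lies in $V_i$ and has norm at most $\delta_{i-1}$. Its product with $\xi$ is therefore within $\delta_{i-1}\delta_{n+1-i}$ of $Z_n$. The last term contributes at most $\delta_n\delta_0$. Finally, $i^2+(n-i)^2\ge n^2/2$. ∎

**Proposition A.3 (Nearly invisible directions).** There is an absolute constant $C_0$ with the following property. For every $n\ge0$, there are a subspace $E_n\subseteq\mathbb R^d$ of codimension at most $D_n=2n^3q^{n+2}$ and weights $\omega_i\ge0$ with
$$\sum_{i\ge0}\omega_i\le\varepsilon_n:=(\lambda q)^{C_0(n+1)}q^{-n^2/8},$$
such that, for every $v\in E_n$ and every history $Y_{t+1}$,
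$$\max\Big\{\big|\partial_v\log p_\Theta(y_{t+1}\mid Y_t,a_t)\big|,\ \big|\partial_vr_b(b_t^\Theta,a_t)\big|\Big\}\le\sum_{k=0}^t\omega_{t-k}\,e_k(v).$$
Here $e_k(v)$ is computed at $\Theta$, with the actions of that history held fixed.

*Proof.* **Choice of the subspace.** Put $G_c=\partial_vH_c$ and $\bar G_c=\sum_s\nu_0(s)G_c(s,\cdot)$. Let $E_n$ consist of the directions for which
$$G_c\perp Z_n\quad\text{and}\quad\bar G_c\perp W_n\qquad\text{for all }c\in\mathcal C.$$
These are at most $q(n^3q^{n+1}+nq^n)\le D_n$ linear conditions.

Write $e_k=e_k(v)$. Let $N_k=\|G_{c_k}\|$ for $k\ge1$, and let $N_0^2=\sum_s\nu_0(s)\|G_{c_0}(s,\cdot)\|^2$. Keeping a single observation in the expectation that defines $e_k^2$ gives
$$e_k^2\ge\frac1{m|\mathbb S|}\sum_{s,s'}\mathbb P(s_k=s)\frac{G_{c_k}(s,s')^2}{H_{c_k}(s,s')}.$$
For $k\ge1$ we have $\mathbb P(s_k=s)\ge1/(\lambda|\mathbb S|)$. Hence $N_k\le\lambda\sqrt q\,e_k$ for all $k\ge0$.

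**Smoothed scores.** For $k<t$ and $f\in\mathcal F$, the forward–backward formula reads
$$\mathbb E[g_kf(s_t)\mid Y_t]=\frac{\langle G_{c_k},\pi_k\otimes\xi^f\rangle}{\langle\pi_k,A_{c_k}\xi^1\rangle},$$
where the backward vectors correspond to the word $c_{k+1}\cdots c_{t-1}$. The denominator is at least $\lambda^{-1}$, since $\pi_k$ and $\xi^1$ are nonnegative with mean one.

For $k\ge1$, Lemma A.2 bounds the numerator by $\zeta_nN_k$ in absolute value. For $k=0$, the numerator equals $\langle\bar G_{c_0},\xi^f\rangle$. By Lemma A.1 and Jensen's inequality, its absolute value is at most $\delta_nN_0\le\zeta_nN_0$.

The same formula with $|G_{c_k}|$ and $f=1$ gives $\mathbb E[|g_k|\mid Y_t]$, and Cauchy–Schwarz bounds that numerator by $\lambda^4N_k$. Thus
$$\big|\mathbb E[g_kf(s_t)\mid Y_t]\big|\le\lambda^2\sqrt q\,\zeta_ne_k,\qquad \mathbb E\big[|g_k|\mid Y_t\big]\le\lambda^6\sqrt q\,e_k. \tag{2}$$

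**Forgetting.** Given $Y_t$, the states form a Markov chain. Its $k$-th transition is proportional to $H_{c_k}(s,s')u(s')$, where $u=A_{c_{k+1}}\cdots A_{c_{t-1}}1$. Every row dominates $\lambda^{-2}u/\sum_su(s)$. Each transition therefore contracts oscillations by the factor $\rho=1-\lambda^{-2}$. For any function $f$, conditioning on $s_{k+1}$ gives
$$\big|\operatorname{Cov}(g_k,f(s_t)\mid Y_t)\big|\le\rho^{t-k-1}\operatorname{osc}(f)\,\lambda^6\sqrt q\,e_k. \tag{3}$$

**The two derivatives.** Differentiating the posterior and the likelihood yields
$$\partial_vr_b(b_t,a_t)=\sum_{k<t}\operatorname{Cov}\big(g_k,r(s_t,a_t)\mid Y_t\big),$$
$$\partial_v\log p_\Theta(y_{t+1}\mid Y_t,a_t)=\mathbb E[g_t\mid Y_{t+1}]+\sum_{k<t}\big(\mathbb E[g_k\mid Y_{t+1}]-\mathbb E[g_k\mid Y_t]\big).$$
By Bayes' rule, the $k$-th difference in the last sum equals
$$\operatorname{Cov}(g_k,f(s_t)\mid Y_t)\big/\mathbb E[f(s_t)\mid Y_t],\qquad f=A_{c_t}1\in[\lambda^{-1},\lambda].$$
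Each term with $k<t$ can be bounded by the first inequality in (2), and also by (3). The term $\mathbb E[g_t\mid Y_{t+1}]$ is bounded by both inequalities in (2). In every case, the term indexed by $k$ is at most $\omega_{t-k}e_k$ in absolute value, where
$$\omega_i=2\lambda^8\sqrt q\,\min\{\zeta_n,\rho^{i-1}\}.$$
With $J=\lceil\lambda^2n^2\log q\rceil$,
$$\sum_{i\ge0}\min\{\zeta_n,\rho^{i-1}\}\le(J+1)\zeta_n+\lambda^2\rho^J\le(J+1)\zeta_n+\lambda^2q^{-n^2}.$$
Since $\lambda q\ge4$, this gives the stated bound for a large enough $C_0$. ∎

## B Proof of Theorem 4.1

Put $\ell=\ell_j\ge1$. Let $n\ge0$ be the largest integer with
$$2\ell D_n\le j-1. \tag{4}$$
Then $n\le\ell$. Maximality gives
$$q^\ell=j\le2(j-1)<4\ell D_{n+1}\le64\ell^4q^{n+3}.$$
Using $\ell^2-n^2\le2\ell(\ell-n)$, we obtain $q^{-n^2/4}\le(64\ell^4q^3)^{\ell/2}q^{-\ell^2/4}$. Therefore
$$\varepsilon_n^2\le(\lambda q\ell)^{C\ell}\mathcal E(j). \tag{5}$$

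Apply Proposition A.3 at $\Theta^\star$ with $r=0$. The observed score is a sum of martingale differences. For $v\in E_n$, Young's convolution inequality gives
$$v^\top\mathcal I_{\rm obs}v=\sum_{t<K}\mathbb E\big(\partial_v\log p_\Theta(y_{t+1}\mid Y_t,a_t)\big)^2\le\sum_{t<K}\Big(\sum_{k\le t}\omega_{t-k}e_k\Big)^2\le\varepsilon_n^2\,v^\top\Sigma_\star v.$$
The codimension of $E_n$ is less than $j$. The Courant–Fischer theorem gives $\nu_j\le\varepsilon_n^2$, and (5) completes the proof. ∎

## C Proof of Theorem 5.1

We use the following special case of Theorem 1.3 in the arXiv version of Nabutovsky (2022).

**Systolic inequality.** Every smooth Riemannian metric on $\mathbb{RP}^k$, $k\ge2$, admits a noncontractible closed curve of length at most $k\operatorname{vol}(\mathbb{RP}^k)^{1/k}$.

Rescale the reward so that $R=1$, and identify $U$ with $\mathbb R^j$. All gradients below are taken along $U$. Put $\ell=\ell_j$, choose $n$ as in (4), and let $A=(\lambda q)^{C_0(n+1)}$.

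Fix a horizon $t_{\max}$. Let $\mathcal G$ be the finite set of smooth functions
$$\Theta\mapsto\log p_\Theta(y\mid Y_t,a),\qquad\Theta\mapsto r_b(b_t^\Theta,a),$$
indexed by all $a$, $y$ and histories with $t\le t_{\max}$. Apply Proposition A.3 at levels $0$ and $n$, together with (1). For every $\Theta$ in the ball and every $F\in\mathcal G$,
$$|\partial_uF|\le BA\|u\|_2\quad(u\in U),\qquad|\partial_uF|\le B\varepsilon_n\|u\|_2\quad(u\in U\cap E_n(\Theta)). \tag{6}$$

**A dominating metric.** Let $Q_\Theta$ maximize $\log\det$ over the convex hull of the matrices
$$B^2\varepsilon_n^2I+\nabla F(\Theta)\nabla F(\Theta)^\top,\qquad F\in\mathcal G.$$
The maximizing matrix is unique by strict concavity. It is also continuous in $\Theta$, because any limit of optimal mixing weights is optimal at the limiting parameter.

The derivative of $\log\det$ from $Q_\Theta$ toward any generator of the hull is nonpositive. This gives the Kiefer–Wolfowitz inequality $\nabla F^\top Q_\Theta^{-1}\nabla F\le j$. Hence
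$$|\partial_uF(\Theta)|^2\le j\,u^\top Q_\Theta u\qquad(F\in\mathcal G,\ u\in U). \tag{7}$$

On the sphere $\{v\in U:\|v\|_2=r_\Theta\}$, let $\mathfrak g_v$ be the restriction of $Q_{\bar\Theta+v}+Q_{\bar\Theta-v}$ to the tangent space. This is a continuous Riemannian metric. It is invariant under $v\mapsto-v$, so it descends to $\mathbb{RP}^{j-1}$.

**Its volume.** By (6), every eigenvalue of $\mathfrak g_v$ is at most $4B^2A^2$. On tangent vectors in $E_n(\bar\Theta+v)\cap E_n(\bar\Theta-v)$, the form is at most $4B^2\varepsilon_n^2\|u\|_2^2$. These vectors form a subspace of the tangent space of codimension at most $2D_n\le(j-1)/\ell$. Since $\varepsilon_n=Aq^{-n^2/8}$ and $n\le\ell$,
$$(\det\mathfrak g_v)^{1/(2(j-1))}\le2BA\,q^{-(1-1/\ell)n^2/8}\le2B\varepsilon_nq^{\ell/8}.$$
The Euclidean volume of the sphere is at most $(2\pi r_\Theta)^{j-1}$. Thus
$$\operatorname{vol}_{\mathfrak g}(\mathbb{RP}^{j-1})^{1/(j-1)}\le4\pi Br_\Theta\varepsilon_nq^{\ell/8}.$$

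**A short path.** Choose a smooth metric on $\mathbb{RP}^{j-1}$ lying between $\mathfrak g$ and $4\mathfrak g$. The systolic inequality gives a noncontractible loop of $\mathfrak g$-length at most $8\pi jBr_\Theta\varepsilon_nq^{\ell/8}$. Its lift to the sphere joins some $v$ to $-v$. Integrating (7) along the lift gives
$$|F(\bar\Theta+v)-F(\bar\Theta-v)|\le8\pi j^{3/2}q^{\ell/8}Br_\Theta\varepsilon_n\qquad(F\in\mathcal G).$$
By (5) and $j=q^\ell$, the right side is at most $\Delta_j$.

This bound does not depend on $t_{\max}$. The sets of points $v$ on the sphere that satisfy it are nonempty, compact and decreasing in $t_{\max}$. Any point of their intersection proves the theorem. ∎

## D Proof of Theorem 6.1

### D.1 The family

Identify $\hat{\mathbb S}$ with $\{1,\dots,m\}$, and let $\varsigma(z)=\mathbf 1\{z=1\}-\mathbf 1\{z=2\}$. Let $n=4h+1$ be the smallest integer of this form with $h\ge1$ and $q^n\ge d$. Then $\ell_d\le n\le\ell_d+4$.

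Designate $d-2$ words of $\mathcal C^n$ as *free*. The parameters are $\theta_u$ for each free word $u$, one further transition parameter $\theta_\circ$, and a scalar $w$. For a word that is not free, write $\theta_u:=\theta_\circ$. The center $\bar\Theta$ has $\theta_\circ=w=\beta$ and all other coordinates zero.

For even $i$ with $2\le i\le n-1$, put
$$R_i=\begin{cases}\{1,\dots,i\},&i\le2h,\\ \{i,\dots,n\},&i\ge2h+2.\end{cases}$$
Let $p=\lceil n\log_2q\rceil$ and fix injections $\iota_i:\mathcal C^{R_i}\to\mathbb F_2^p$. Define $\chi_i(u,x)=(-1)^{\langle\iota_i(u|_{R_i}),x\rangle}$. For uniform $x\in\mathbb F_2^p$,
$$\mathbb E_x\big[\chi_i(u,x)\chi_i(u',x)\big]=\mathbf 1\{u=u'\text{ on }R_i\}. \tag{8}$$

**States.** A state is a tuple $s=(z,i,u,x,\sigma,\tau,o)$. It consists of a symbol $z\in\hat{\mathbb S}$, a layer $i\in\{0,\dots,n+1\}$, a guess $u\in\mathcal C^n$, an index $x\in\mathbb F_2^p$, and three signs. Since $q^n\le d^5$, we have $|\mathbb S|\le d^C$.

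**Transitions.** Put $\Gamma(s,a,s')=0$ unless $i'=i+1$. When $i'=i+1$, write $c=(a,z)$ and set
$$\Gamma(s,a,s')=\begin{cases}
\varsigma(z)\,\sigma',&i=0,\\
\sigma\sigma'\,\mathbf 1\{u_i=c\}\,\chi_{i+1}(u,x'),&i\text{ odd},\ i<n,\\
\sigma\sigma'\,\mathbf 1\{u'_i=c\}\,\chi_i(u',x),&i\text{ even},\ 2\le i<n,\\
\sigma\,\mathbf 1\{u_n=c\}\,\varsigma(z'),&i=n.
\end{cases}$$
Let $\bar\Gamma=\Gamma$ where $\Gamma\ne0$, and $\bar\Gamma=\tau'$ elsewhere. Put $\theta(s)=\theta_u$ in the middle layer $i=2h+1$, and $\theta(s)=\theta_\circ$ in all other layers. The transition logit is $\theta(s)\bar\Gamma(s,a,s')$, so each transition feature is a signed coordinate vector.

Each row of $\bar\Gamma$ is $\pm1$-valued and sums to zero. Hence
$$P_\theta(s'\mid s,a)=\frac{1+\tanh(\theta(s))\,\bar\Gamma(s,a,s')}{|\mathbb S|}. \tag{9}$$

**Emissions.** The emission feature is $\mathbf 1\{y=z\}$ if $o=1$, and $\mathbf 1\{y=1\}$ if $o=-1$.

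On $\mathbb B_2(\bar\Theta,\beta)$, all logits are at most $2\beta$ in absolute value. Thus $\kappa_\Phi>0$, and (9) gives $\kappa_P\ge1-2\beta$. Hence $\alpha\le8\beta$, which proves part 1.

### D.2 The law of a window

The sign $\tau$ affects neither emissions nor outgoing transitions. Summing it out replaces $\bar\Gamma$ by $\Gamma$ in (9). The resulting kernel is doubly stochastic: its columns are balanced by $\varsigma(z)$ in layer $0$ and by $\sigma$ in the other layers. The remaining coordinates are therefore uniform at every time.

**Lemma D.1.** Consider $n+2$ consecutive times, relabeled $0,\dots,n+1$, with fixed actions. Put $c_i=(a_i,z_i)$ and $c=(c_1,\dots,c_n)$. Then
$$\mathbb P(z_0,\dots,z_{n+1})=m^{-(n+2)}\Big(1+\epsilon_\circ\,\varsigma(z_0)\varsigma(z_{n+1})\tanh^n(\theta_\circ)\tanh(\theta_c)\Big),$$
where $\epsilon_\circ=(n+2)^{-(n+2)}q^{-2h(h+1)-n}$.

*Proof.* Relative to independent uniform states, the path has density
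$$\prod_{i=0}^n\big(1+\tanh(\theta(s_i))\Gamma(s_i,a_i,s_{i+1})\big).$$
Expand the product over subsets of edges, and average over all coordinates except the symbols $z_i$.

Consider a maximal run of consecutive selected edges. The term vanishes unless the layer increases by one along each edge. If the run does not start in layer $0$, its first sign $\sigma$ occurs exactly once, and the term averages to zero. The same happens with its last sign if it does not end in layer $n+1$. Only the empty set and the set of all $n+1$ edges survive.

For the full set, the layers must be $0,\dots,n+1$, which has probability $(n+2)^{-(n+2)}$. The signs $\sigma$ then cancel in pairs. Let $u^i$ be the guess at time $i$. By (8), averaging over the indices $x$ leaves the indicator of the conditions
$$u^i_i=c_i\quad(i\text{ odd}),\qquad u^{i+1}_i=c_i\ \text{ and }\ u^{i-1}=u^{i+1}\text{ on }R_i\quad(i\text{ even}),$$
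for $1\le i\le n$. Induction upward from $i=2$ and downward from $i=n-1$ shows that these conditions are equivalent to
$$u^{i-1}=u^{i+1}=c\text{ on }R_i\ \text{ for all even }i,\qquad u^{2h+1}_{2h+1}=c_{2h+1}.$$

Thus the middle guess equals $c$, which fixes $n$ letters. The earlier odd layers have $2,4,\dots,2h$ letters fixed, and the later ones have $2h,\dots,4,2$. The conditions therefore have probability $q^{-2h(h+1)-n}$. When they hold, the edge leaving the middle layer contributes $\tanh\theta_c$, and each of the other $n$ edges contributes $\tanh\theta_\circ$. ∎

The signs $o_t$ are i.i.d. and independent of the other coordinates. Given the symbols $z_t$, the observations are therefore independent, with
$$\mathbb P(y\mid z)=\frac{1-\gamma}m+\frac\gamma2\mathbf 1\{y=z\}+\frac\gamma2\mathbf 1\{y=1\},\qquad\gamma=\frac{e^w-1}{e^w+m-1}. \tag{10}$$

### D.3 A Lipschitz inverse

Take $K=(n+2)|\mathbb A|^n\le d^C$, and split the times $1,\dots,K$ into windows of length $n+2$. Choose the actions so that every word of $\mathbb A^n$ occupies positions $1,\dots,n$ of one window.

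A *window event* specifies all observations in one window. There are $|\mathbb A|^nm^{n+2}\le d^C$ such events. For $\Theta,\Theta'\in\mathbb B_2(\bar\Theta,\beta/2)$, let $\mathsf D$ be the largest difference between the probabilities they assign to a window event. Write $X\lesssim Y$ for $X\le(qn/\beta)^{Cn}Y$.

On this ball, $\gamma\ge\beta/(4m)$, $d\gamma/dw\ge1/(4m)$ and $\tanh\theta_\circ\ge\beta/4$. The derivative of $\tanh$ is at least $1/2$ at every coordinate.

First, each $z_t$ is uniform, so (10) gives $\mathbb P(y_t=1)=\frac1m+\frac\gamma2(1-\frac1m)$. Hence
$$|\gamma-\gamma'|+|w-w'|\lesssim\mathsf D.$$

Next, define
$$\psi_{\gamma,z}(y)=\frac2\gamma\Big(\mathbf 1\{y=z\}-\frac{1-\gamma}m-\frac\gamma2\mathbf 1\{z=1\}\Big).$$
By (10), $\mathbb E[\psi_{\gamma,z}(y_t)\mid z_t]=\mathbf 1\{z_t=z\}$. In each window, therefore,
$$\mathbb P(z_0,\dots,z_{n+1})=\mathbb E\prod_{i=0}^{n+1}\psi_{\gamma,z_i}(y_i).$$
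We have $|\psi|\le2/\gamma$ and $|\partial_\gamma\psi|\le2/\gamma^2$. So these probabilities differ by $\lesssim\mathsf D$ between $\Theta$ and $\Theta'$.

Now apply Lemma D.1 with $z_0=z_{n+1}=1$. Since $2h^2\le n^2/8$, we have $\epsilon_\circ^{-1}\lesssim q^{n^2/8}$. For every $c\in\mathcal C^n$, it follows that
$$\big|\tanh^n(\theta_\circ)\tanh\theta_c-\tanh^n(\theta'_\circ)\tanh\theta'_c\big|\lesssim q^{n^2/8}\mathsf D.$$
Taking a word that is not free gives $|\theta_\circ-\theta'_\circ|\lesssim q^{n^2/8}\mathsf D$. The same bound then follows for each free coordinate. Since $d\le q^n$ and $n\le\ell_d+4$,
$$\|\Theta-\Theta'\|_2\le L_0\,\mathsf D,\qquad L_0^2=(q\ell_d/\beta)^{C\ell_d}\mathcal E(d)^{-1}. \tag{11}$$

### D.4 Information and estimation

For any observable event $E$, Cauchy–Schwarz gives $|\partial_v\mathbb P(E)|^2\le v^\top\mathcal I_{\rm obs}v$. Letting $\Theta'\to\Theta$ in (11) yields $\mathcal I_{\rm obs}\succeq L_0^{-2}I$ in the interior of the ball, and hence on its boundary by continuity. By (1), $\Sigma_\star\preceq KI$. Therefore $\nu_{\rm obs}\ge1/(KL_0^2)$, which proves part 2.

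Finally, let $\widehat\Theta\in\mathbb B_2(\bar\Theta,\beta/2)$ minimize the largest difference between the model probability and the empirical frequency of a window event. By Hoeffding's inequality, a union bound and (11), with probability at least $1-\delta$,
$$\|\widehat\Theta-\Theta^\star\|_2\le2L_0\sqrt{\frac{\log(2d^C/\delta)}{2M}}.$$
Powers of $d=q^{\ell_d}$, including the bound on $K$, are absorbed into $L$. This proves part 3. ∎
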